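# Heavily Frozen Random Networks Need Three Layers to Store One Label per Supermask Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong lottery ticket (SLT) in a partially frozen random network occupies one bit per free weight, because the pruned and locked weights can be recomputed from a seed. We ask whether these bits keep their value when most of the network is frozen. We measure value by the number of randomly labeled Gaussian inputs that a ticket can fit, and find that the answer depends on depth. A two-layer ReLU network with $N$ weights, of which $K$ are free and a constant fraction are locked, fits only $\Theta(K^2/N)$ labels. One additional narrow layer, frozen with the same ratios, raises this number to $(1-o(1))K$, which is optimal. More generally, the best three-layer ticket attains Shannon's rate–distortion curve, whatever the pruning and locking ratios. We also give a one-pass rule that finds three-layer tickets fitting $\Omega(K)$ labels, with a constant that does not deteriorate as more weights are locked.

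## 1 Introduction

A sufficiently large random network can be made accurate by pruning alone (Zhou et al., 2019; Ramanujan et al., 2020). The resulting subnetwork is a *strong lottery ticket* (SLT), and the binary mask that selects it is a *supermask*. Otsuka et al. (2025) shorten the supermask by *freezing* the source network. Before the search, one random set of weights is pruned and another is *locked*, meaning that it must be kept. Only the remaining *free* weights need a mask bit, so their number is the model size.

This accounting charges nothing for a locked weight. Yet a locked weight adds a random term to the output, and the free weights must work against that term. This suggests a question that existence theorems for SLTs do not address: *how much can one stored bit learn when the weights around it are locked?*

We answer it for random labels, where a model of $K$ bits can fit at most about $K$ labels. Let $s$ be the fraction of weights that are free. Our contributions are as follows:

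- **Two layers lose a factor $s$.** With a constant fraction of locked weights, the best accuracy falls from nearly perfect to nearly chance at $\Theta(sK)$ labels (Theorem 3.1).
- **A third layer removes the loss efficiently.** The new layer is also frozen and holds a vanishing fraction of the weights. One pass over the data then fits $\Omega(K)$ labels to any fixed accuracy below one, uniformly in $s$ (Theorem 3.2).
- **Three layers are exactly optimal.** We determine the limiting accuracy at every model size and ticket sparsity. It equals the information-theoretic limit and does not depend on how the frozen weights are divided between pruning and locking (Theorem 3.3).

The mechanism is borrowed from communication over channels whose interference is known to the sender (Tomlinson, 1971; Harashima & Miyakawa, 1972; Costa, 1983). If the receiver reduces its signal modulo a short period, the sender need not overpower the interference. We show that a frozen ReLU layer can be masked to act as such a receiver.

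## 2 Preliminaries

This section reviews the closest earlier results and states two tools.

### 2.1 Strong Lottery Tickets in Dense, Sparse, and Frozen Networks

Most SLT theory concerns the approximation of a given target network. Polynomial overparameterization suffices (Malach et al., 2020), and subset-sum arguments reduce the overhead to a logarithm (Pensia et al., 2020; Burkholz, 2022). These arguments extend to randomly pruned sources (Gadhikar et al., 2023) and to quantized weights (Kumar & Natale, 2026).

Otsuka et al. (2025) extend them to frozen sources whose initial layers are left unfrozen. The effect of freezing is absorbed into unspecified constants. They also observe experimentally that the best tickets keep about half of the free weights.

### 2.2 Memorization with One-Bit Parameters

For a perceptron that learns by pruning, a replica calculation gives about $0.6$ labels per weight (López & Kinzel, 1997). Nonmonotone activations do better. Hosaka et al. (2002) reach the rate–distortion bound with one, again by replicas. Benedetti et al. (2025) find that the capacity of a binary perceptron with a square-wave activation tends to one as the period shrinks. Harel et al. (2024) construct depth-14 binary threshold networks whose size is optimal to leading order. For real weights, Daniely (2020) shows that one gradient step gives nearly optimal memorization.

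None of these models has locked weights, and those that reach the optimal rate use a chosen activation or chosen weights. Here the activation is ReLU, all weights are random, and every layer is frozen. Our use of a square wave follows Benedetti et al., and our leave-one-out decomposition follows Daniely.

**Lemma 2.1 (Contraction; Shalev-Shwartz & Ben-David, 2014, Lemma 26.9).** *Let $\mathcal A\subset\mathbb R^M$ be finite, let each $\varphi_\mu$ be $L$-Lipschitz, and let $\epsilon_\mu$ be independent uniform signs. Then*
$$\mathbb E\max_{a\in\mathcal A}\sum_\mu\epsilon_\mu\varphi_\mu(a_\mu)\le L\,\mathbb E\max_{a\in\mathcal A}\sum_\mu\epsilon_\mu a_\mu .$$

**Lemma 2.2 (Second-Order Poincaré Inequality; Chatterjee, 2009, Theorem 2.2).** *Let $Y$ be a nonconstant $C^2$ function of a standard Gaussian vector. Suppose its gradient has norm at most $k_1$ and its Hessian has operator norm at most $k_2$. Then $Y$ is within total variation distance $2\sqrt5\,k_1k_2/\operatorname{Var}Y$ of the Gaussian with the same mean and variance.*

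## 3 Storage Capacity of Frozen Networks

We first define the model, then treat two and three layers in turn. All proofs are in Appendix A.

### 3.1 Frozen Networks and Random Labels

**Source network.** The weights are independent copies of a symmetric variable $\omega$ with $0<|\omega|\le1$. This covers the uniform and signed-constant initializations. Put $\kappa=\mathbb E|\omega|$ and $\chi=\mathbb E\omega^2$.

In every layer, each weight is independently locked with probability $q$, free with probability $s>0$, and pruned otherwise. A *ticket* keeps all locked weights and any subset of the free ones.

Let $\sigma(t)=\max(t,0)$, and let $w_1,\dots,w_n\in\mathbb R^d$ be the masked first-layer rows divided by $\sqrt d$. With $h_i=\sigma(w_i\cdot x)$, tickets of depth two and three compute, respectively,
$$f(x)=\frac1{\sqrt n}\sum_{i=1}^n a_ih_i,\qquad f(x)=\frac1r\sum_{j=1}^r a_j\,\sigma\Big(\frac{v_j\cdot h}{\sqrt n}\Big),$$
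where $a$ and $v_j$ are masked weights. The prediction is $+1$ if $f(x)\ge0$ and $-1$ otherwise, so the scale factors do not affect it.

**Scaling.** We fix $q$ and $s$ and let $n\to\infty$, with $n\le\rho d$ for a constant $\rho$. The extra width $r$ tends to infinity arbitrarily slowly, with $r=o(d)$. At both depths there are $N=(1+o(1))nd$ weights, and with high probability the model size is $K=(1+o(1))snd$.

**Data.** For fixed $\alpha>0$, draw $M=\lfloor\alpha snd\rfloor$ inputs $x_\mu\sim\mathcal N(0,I_d)$ and uniform labels $y_\mu\in\{\pm1\}$, all independently. Thus $\alpha$ is the number of labels per stored bit. Let $\mathrm{acc}_L$ be the largest fraction of these labels predicted correctly by a ticket of depth $L$.

Except in Lemma 3.3 and Section 3.4, we assume $q\ge q_0>0$. Constants $C$ depend only on $q_0$, $\rho$, and the law of $\omega$. **They do not depend on $s$ or $\alpha$.**

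**Notation.** Write $w_i=\ell_i+\Delta_i$, where $\ell_i$ is the locked part and $\Delta_i$ is supported on the set $F_i$ of free positions. For coefficients $\lambda_i$, put
$$U(x)=\frac1{\sqrt n}\sum_i\lambda_i\sigma(w_i\cdot x),\qquad U_0(x)=\frac1{\sqrt n}\sum_i\lambda_i\sigma(\ell_i\cdot x).$$
At depth two, $\lambda_i$ is the $i$-th output weight if that weight is locked, and zero otherwise. At depth three, the $\lambda_i$ are auxiliary independent uniform signs. They serve only to choose the mask and are not stored.

For $\nu>0$, a random vector $h\in\mathbb R^n$ is *$\nu$-balanced* if, in probability,
$$\frac1n\sum_i h_i\to\frac{\nu}{\sqrt{2\pi}},\qquad \frac1n\sum_i h_i^2\to\frac{\nu^2}2,\qquad \frac1n\max_i h_i^2\to0 .$$

**Steering.** To *steer* a free weight $\omega$ toward $t\in[-1,1]$, keep it with probability $(1+t\operatorname{sgn}\omega)/2$, using a fresh coin. If $t$ is independent of $\omega$, the masked weight has conditional mean $\kappa t/2$. The law of its absolute value does not depend on $t$.

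### 3.2 The Square Law for Two Layers

The first lemma says that, when $s$ is small, no choice of mask can silence the locked weights.

**Lemma 3.1 (Locked Weights Cannot Be Cancelled).** *At depth two, for every $\gamma>0$,*
$$\limsup_{n\to\infty}\ \mathbb E\max_{\text{tickets }f}\mathbb P_x\big(|f(x)|\le\gamma\big)\le C(\gamma+s^{1/4}).$$

The second lemma shows that a mask can nevertheless shift the outputs on the data by prescribed amounts of order $\sqrt{s/\alpha}$.

**Lemma 3.2 (Writing with a Supermask).** *Let $g_1,\dots,g_M\in[-1,1]$ be i.i.d. and jointly independent of the inputs, the first layer, and $\lambda$. Fix $\Lambda\ge1$, and let $\psi(u)$ be $u/\Lambda$ clipped to $[-1,1]$. Steer each free first-layer weight $(i,k)$ toward*
$$t_{ik}=\operatorname{sgn}(\lambda_i)\,\psi(G_{ik}),\qquad G_{ik}=\frac1{\sqrt M}\sum_\mu g_\mu\operatorname{sgn}(\ell_i\cdot x_\mu)\,x_{\mu k}.$$
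*Then, with $A=\frac{\kappa\,\mathbb E|\lambda_1|}{4\Lambda}\sqrt{s/\alpha}$,*
$$\limsup_{n\to\infty}\ \mathbb E\big|U(x_1)-U_0(x_1)-Ag_1\big|\le C\big(\sqrt s+A\sqrt s+A\Lambda^{-2}\big).$$
*Moreover, $h(x_1)$ is $\nu$-balanced with $\nu^2=(q+s/2)\chi$.*

A shift of order $\sqrt{s/\alpha}$ overcomes a locked output of order one only when $\alpha\lesssim s$. The next theorem makes this precise for all masks.

**Theorem 3.1 (Square Law).** *For all $s$ and $\alpha$,*
$$1-C\Big(\frac\alpha s\Big)^{1/7}\le\liminf_{n\to\infty}\mathbb E\,\mathrm{acc}_2\le\limsup_{n\to\infty}\mathbb E\,\mathrm{acc}_2\le\frac12+C\Big(\frac s\alpha\Big)^{1/6}.$$

For any fixed accuracy in $(1/2,1)$, the capacity is therefore $\Theta(sK)=\Theta(K^2/N)$. This holds even when $q=1-s$, so that nothing is pre-pruned and no neuron is disconnected.

For comparison, an unfrozen network with $sn$ hidden neurons has the same model size and fits $\Theta(K)$ labels. To see this, lock half of its weights voluntarily and apply the theorem. At depth two, heavy freezing is thus worse than narrowing the network, by a factor of order $s$.

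### 3.3 Removing the Loss with a Third Layer

Define the square wave $\mathrm{sq}_\tau(u)=\operatorname{sgn}\sin(\pi u/\tau)$. A second-layer neuron sees $U$ only through the noise of its own frozen weights, so on average it computes a blurred ReLU of $U$. Translates of a blurred ReLU still span a dense space of functions, which gives the next lemma.

**Lemma 3.3 (A Frozen Layer Computes a Square Wave).** *Let $q\ge0$, $\tau,R>0$, and $0<\varepsilon<1/2$. Suppose that $h$ is $\nu$-balanced, $\lambda\in\{\pm1\}^n$, and $(h,\lambda)$ is independent of the last two layers. Put $U=\lambda\cdot h/\sqrt n$. There is a randomized mask for the last two layers such that*
$$\mathbb P\big(|U|\le R,\ \operatorname{dist}(U,\tau\mathbb Z)\ge\varepsilon\tau,\ f\cdot\mathrm{sq}_\tau(U)\le0\big)\to0 .$$
*The mask depends only on those layers, on $\lambda$, and on the fixed parameters.*

Behind this layer, it suffices to move $U(x_\mu)$ into a nearby interval of the correct sign. The required shift is at most $\tau$, however large the locked output is.

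**Theorem 3.2 (One-Pass Tickets).** *At depth three, there is a randomized algorithm that reads each example once, uses $O(Mnd)$ arithmetic operations, and returns a ticket with expected accuracy at least $1-C\alpha^{1/10}-o(1)$.*

When $s\ll\alpha\ll1$, this ticket is nearly perfect. Every two-layer ticket with the same $n,d,q,s$ is near chance, although the two model sizes agree to leading order.

### 3.4 The Exact Accuracy-to-Model Size Trade-Off

With a much shorter period, typical masks that differ in a small fraction of their bits give almost uncorrelated predictions. They then cover the possible labelings as well as a random code does.

Let $H$ be the binary entropy in bits, with inverse $H^{-1}:[0,1]\to[0,1/2]$.

**Theorem 3.3 (Three-Layer Tickets Attain the Rate–Distortion Bound).** *For all $q\ge0$, $s>0$, and $\alpha>0$,*
$$\mathrm{acc}_3\to1-H^{-1}\big((1-1/\alpha)_+\big)\quad\text{in probability.}$$
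*If tickets must keep a fraction $\vartheta\pm d^{-1/4}$ of the free first-layer weights, for a fixed $\vartheta\in(0,1)$, the limit is*
$$1-H^{-1}\big((1-H(\vartheta)/\alpha)_+\big).$$

In particular, the unrestricted accuracy tends to one exactly when $\alpha\le1$. No family of $2^K$ classifiers does better at any $\alpha$. The theorem includes ordinary SLTs, for which $s=1$, and we know of no earlier result of this kind even in that case.

The sparsity of a ticket is $(1-q-s)+s(1-\vartheta)+o(1)$. Accuracy is maximized at $\vartheta=1/2$, uniquely so when $\alpha\ge1$. This proves, in the present model, the empirical rule of Otsuka et al. (2025) that the best sparsity lies midway through the range that freezing permits.

## 4 Limitations

1) We study training accuracy on Gaussian inputs with random labels. We prove neither exact interpolation nor a bound on test accuracy.
2) The ratios are fixed and equal across layers, and $n=O(d)$. Lemma 3.3 gives no rate, and the width $r$ that it needs may grow rapidly as $s$ decreases.
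3) Theorem 3.3 is an existence result. The efficient rule loses a constant factor, and the exponents in Theorems 3.1 and 3.2 are not optimized.
4) The labels are stored in the first layer. If $r$ is not $o(d)$, our depth-three lower bounds hold with $snd$ in place of $K$, but we do not determine the value of the additional bits.

## 5 Conclusion

Locked weights take no memory, but they can reduce the value of the bits that do. In a two-layer network, each stored bit is worth only $\Theta(s)$ labels. One more narrow frozen layer restores the full value of one label per bit. For the three-layer networks studied here, the number of free weights is therefore an exact measure of storage capacity as well as of memory cost.

## A Proofs for the Storage Capacity of Frozen Networks

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. We set $\operatorname{sgn}0=0$. The terms $o(\cdot)$ and $O(\cdot)$ may depend on all fixed parameters.

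We use the following standard facts.

- Every first-layer row has norm at most one. By Hoeffding's inequality, $|\ell_i|^2\ge q\chi/2$ except with probability exponentially small in $d$.
- An $n\times d$ matrix with independent centered entries bounded by $d^{-1/2}$ has norm at most $C_0=C_0(\rho)$ with probability tending to one. The fourth moment of its norm is bounded in terms of $\rho$ (Vershynin, 2018, Theorem 4.4.5).
- For $J$ classifiers chosen independently of the labels and $D\le1/2$, a union bound gives
$$\mathbb P(\text{some classifier has error fraction}\le D)\le J\,2^{-M(1-H(D))}.\tag{1}$$

### A.1 Proof of Lemma 3.1

We find one vector field along which every ticket has nearly the same positive derivative. Let $W_0$ have rows $\ell_i$, and put $B=n^{-1/2}\sum_j\lambda_j\ell_j\ell_j^\top$. Since $B$ has rank at most $n$,
$$\|B\|\le n^{-1/2}\|W_0\|^2,\qquad \|B\|_F\le\|W_0\|^2 .$$
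Define $T_f=\nabla f(x)\cdot Bx$ and $T_0=\nabla U_0(x)\cdot Bx$.

**The locked network.** We have
$$T_0=\frac1n\sum_{i,j}\lambda_i\lambda_j\,\mathbf 1[\ell_i\cdot x>0]\,(\ell_i\cdot\ell_j)(\ell_j\cdot x).$$
The $\lambda_i$ are independent and centered, and $\mathbb E(\ell_i\cdot\ell_j)^2\le1/d$ for $i\ne j$. Hence the off-diagonal part has second moment at most $2/d$.

The diagonal part is $n^{-1}\sum_i\lambda_i^2|\ell_i|^2\sigma(\ell_i\cdot x)$. Its terms are bounded in $L^2$ and are i.i.d. given $x$. Apply the central limit theorem to $\ell_i\cdot x$ given $x$, and use $|\ell_i|^2\to q\chi$. This yields
$$\mathbb E|T_0-T_*|\to0,\qquad T_*=(q\chi)^{5/2}/\sqrt{2\pi}.$$

**All other tickets.** The difference $T_f-T_0$ equals
$$n^{-1/2}\sum_i\big(a_i\mathbf 1[w_i\cdot x>0]\,w_i-\lambda_i\mathbf 1[\ell_i\cdot x>0]\,\ell_i\big)\cdot Bx .$$
If output weight $i$ is pre-pruned, its summand vanishes. If it is free, its summand has $L^1(x)$ norm at most $\|B\|$.

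If it is locked, then $a_i=\lambda_i$. Since $\Delta_i\perp\ell_i$, the two indicators differ with probability at most $|\Delta_i|/|\ell_i|$. By Cauchy–Schwarz, the summand has $L^1(x)$ norm at most
$$\|B\|\big(|\Delta_i|+\sqrt{|\Delta_i||\ell_i|}\big)\le2\|B\|\,(|F_i|/d)^{1/4}.$$
This also holds when $\ell_i=0$. None of these bounds depends on the mask. Summing them, and applying Cauchy–Schwarz over the source network, gives
$$\mathbb E\max_f\mathbb E_x|T_f-T_*|\le Cs^{1/4}+o(1).\tag{2}$$

**Integration by parts.** Choose a smooth $\varphi$ with $0\le\varphi'\le1$, $\varphi'=1$ on $[-\gamma,\gamma]$, and $|\varphi|\le2\gamma$. Gaussian integration by parts gives
$$\mathbb E_x[\varphi'(f)T_f]=\mathbb E_x[\varphi(f)(x\cdot Bx-\operatorname{tr}B)]\le2\sqrt2\,\gamma\|B\|_F .$$
Therefore
$$T_*\,\mathbb P_x(|f|\le\gamma)\le T_*\,\mathbb E_x\varphi'(f)\le2\sqrt2\,\gamma\|W_0\|^2+\mathbb E_x|T_f-T_*| .$$
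Maximize over $f$, take expectations, and use (2). ∎

### A.2 Proof of Lemma 3.2

Put $x=x_1$. A superscript minus denotes the result of omitting example $1$ from $G_{ik}$, keeping the factor $M^{-1/2}$. Couple the two masks by using the same uniform random variable for each coin.

Let $\mathcal D$ consist of all inputs and all $g_\mu$. Given $\mathcal D$, the neurons are i.i.d.

**Step 1: The other examples cause little interference.** We show that
$$\mathbb E\big(U^-(x)-U_0(x)\big)^2\le Cs+o(1).\tag{3}$$
In this step, $(\lambda,w=\ell+\Delta)$ and $(\lambda',w'=\ell'+\Delta')$ denote two distinct neurons under the minus mask, with free sets $F,F'$. They are jointly independent of $x$.

We first establish
$$\|\Delta\cdot\Delta'\|_4\le\frac{Cs}{\sqrt d},\qquad \|w\cdot w'\|_4+\|\ell\cdot\ell'\|_4\le\frac C{\sqrt d}\tag{4}$$
for large $n$. A locked row has independent symmetric entries and is independent of the other neuron. So $\ell\cdot\ell'$, $\ell\cdot w'$, and $\Delta\cdot\ell'$ have $L^4$ norm at most $C/\sqrt d$. It remains to treat $\Delta\cdot\Delta'$.

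Condition on $\ell,\ell',F,F',\lambda,\lambda'$, the $g_\mu$, and all input coordinates outside $F\cap F'$. For $k\in F\cap F'$, the pairs $(G_k^-,G_k'^-)$ are then i.i.d. centered Gaussians with covariance
$$\Gamma=\frac1M\sum_{\mu\ge2}g_\mu^2\operatorname{sgn}(\ell\cdot x_\mu)\operatorname{sgn}(\ell'\cdot x_\mu).$$
Since $\psi$ is odd and $1$-Lipschitz, the Gaussian covariance identity gives $|\mathbb E\psi(G_k^-)\psi(G_k'^-)|\le|\Gamma|$. The products $d\Delta_k\Delta'_k$ are thus conditionally independent and bounded by one, with means at most $|\Gamma|$ in absolute value.

Given only $\ell,\ell'$, the mean of $\Gamma$ is at most $|\cos\angle(\ell,\ell')|$ in absolute value, and its fluctuation has $L^4$ norm at most $CM^{-1/2}$. As $M/d\to\infty$, we get $\|\Gamma\|_4\le C/\sqrt d$. Finally, $|F\cap F'|\le2s^2d$ except with exponentially small probability. Hence $\|\Delta\cdot\Delta'\|_4\le C(s^2+s)/\sqrt d$, which proves (4).

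Now let $X_i=\lambda_i(\sigma(w_i^-\cdot x)-\sigma(\ell_i\cdot x))$. Then $\mathbb EX_i^2\le\mathbb E|\Delta|^2\le s$.

Negating a source row negates both $\ell$ and $t$. It preserves the keeping probabilities, and so it negates $w$. Thus $w$ is symmetric given $(\mathcal D,\lambda)$. Also, $\lambda$ is centered and independent of $(\ell,\mathcal D)$. Writing $\sigma(u)=(u+|u|)/2$, we obtain
$$\mathbb EX_1X_2=\tfrac14\mathbb E\big[\lambda\lambda'\,|w\cdot x|\,|w'\cdot x|\big].$$
With $c=\cos\angle(w,w')$,
$$\mathbb E_x|w\cdot x||w'\cdot x|=\tfrac2\pi|w||w'|\big(\sqrt{1-c^2}+c\arcsin c\big)=\tfrac2\pi|w||w'|\big(1+\tfrac12c^2+O(c^4)\big).$$

Steering does not affect absolute values, so the law of $|w|$ given $(\mathcal D,\lambda)$ is the same as under fair coins. This has two consequences. First, $\mathbb E[\lambda|w|\mid\mathcal D]=0$, so the constant term contributes nothing. Second, $|w|^2$ concentrates exponentially at $\nu^2$. Together with (4), this gives
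$$\mathbb EX_1X_2=\frac{\mathbb E[\lambda\lambda'(w\cdot w')^2]}{4\pi\nu^2}+o(1/d).$$
Since $\mathbb E[\lambda\ell\ell^\top\mid\mathcal D]=0$, the numerator equals
$$\mathbb E\big\|\mathbb E[\lambda(\Delta w^\top+\ell\Delta^\top)\mid\mathcal D]\big\|_F^2\le2\,\mathbb E\big[|\Delta\cdot\Delta'|\,(|w\cdot w'|+|\ell\cdot\ell'|)\big]\le\frac{Cs}d .$$
The left side of (3) is $\mathbb EX_1^2+(n-1)\mathbb EX_1X_2$, and $n\le\rho d$. This proves (3).

**Step 2: Example 1 acts almost linearly.** Fix a neuron, and put
$$z=w-w^-,\qquad S_k=|z_kx_k|,\qquad S=\sum_{k\in F}S_k,\qquad b=\frac1{\Lambda\sqrt{dM}},$$
where $x_k$ now denotes coordinate $k$ of $x$. Coin $k$ changes its outcome with conditional probability $|t_k-t_k^-|/2$, and
$$|t_k-t_k^-|\le\frac{|g_1x_k|}{\Lambda\sqrt M}.\tag{5}$$
When it changes, $z_k=\operatorname{sgn}(t_k-t_k^-)|\omega_k|/\sqrt d$. Since $\psi$ is monotone,
$$z\cdot x=\operatorname{sgn}(\lambda g_1\,\ell\cdot x)\,S .$$

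Condition on $\ell,F,\lambda$, the $g_\mu$, and all input coordinates outside $F$. The variables belonging to different $k\in F$ are then independent. By (5), the conditional means of $S_k$ and $S_k|x_k|$ are at most $Cb$, and that of $S_k^2$ is at most $Cb/\sqrt d$. Each $\Delta_k^-x_k$ is centered, with variance at most $1/d$.

To bound $\mathbb E[S_k|\Delta^-\cdot x|]$, separate coordinate $k$ from the others in $\Delta^-\cdot x$. Summing over $k$ gives
$$\mathbb ES^2=O(1/n),\qquad \mathbb E\big[S\,|\Delta^-\cdot x|\big]\le C\,sdb\,(\sqrt s+o(1)).\tag{6}$$
Note that $\sqrt n\,sdb\to\Lambda^{-1}\sqrt{s/\alpha}\le CA$.

Next,
$$\big|\sigma(w\cdot x)-\sigma(w^-\cdot x)-\mathbf 1[\ell\cdot x>0]\,z\cdot x\big|\le S\,\mathbf 1\big[|\ell\cdot x|\le|\Delta^-\cdot x|+S\big].$$
The pair $(S,\Delta^-\cdot x)$ depends on $x$ only through $\operatorname{sgn}(\ell\cdot x)$ and the coordinates in $F$. Given $(\ell,F)$, it is therefore independent of $|\ell\cdot x|$, whose density is at most $1/|\ell|$. The right side thus has expectation at most $C\,\mathbb E[S(|\Delta^-\cdot x|+S)]$, plus an exponentially small term.

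Let $S^{(i)}$ be the value of $S$ for neuron $i$. Summing over neurons and using (6),
$$U(x)-U^-(x)=\frac{\operatorname{sgn}g_1}{\sqrt n}\sum_i|\lambda_i|\,\mathbf 1[\ell_i\cdot x>0]\,S^{(i)}\tag{7}$$
up to an $L^1$ error of $CA\sqrt s+o(1)$.

**Step 3: The size of the shift.** Given $\mathcal D$ and all $\ell_i,F_i,\lambda_i$, the $S^{(i)}$ are independent, with means
$$\frac\kappa{2\sqrt d}\sum_{k\in F_i}|t_{ik}-t^-_{ik}|\,|x_k| .$$
By (6), replacing them with these means changes (7) by $o(1)$ in $L^2$.

For neurons that contribute to (7), equality holds in (5) whenever $|G^-_{ik}|\le\Lambda/2$ and $|x_k|\le\sqrt M/2$. For a free position, $G^-_{ik}$ is independent of $x$ and has second moment at most one. The first condition therefore fails with probability at most $4/\Lambda^2$. Up to an $L^1$ error of $CA\Lambda^{-2}+o(1)$, the right side of (7) becomes
$$\frac{\kappa bg_1}{2\sqrt n}\sum_i|\lambda_i|\,\mathbf 1[\ell_i\cdot x>0]\sum_{k\in F_i}x_k^2 .$$
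The inner sum is $sd$, up to $o(d)$ in $L^1$. By the symmetry of $\ell_i$, the average of $|\lambda_i|\mathbf 1[\ell_i\cdot x>0]$ tends to $\mathbb E|\lambda_1|/2$. The expression is therefore $Ag_1+o(1)$ in $L^1$. With (3), this proves the stated bound.

**Step 4: Balance.** Given the rows, the variables $w_i^-\cdot x$ are jointly Gaussian. Each variance tends to $\nu^2$ and each covariance tends to zero in probability, and all are bounded by one. Chebyshev's inequality gives the first two balance conditions for $h^-$, and $\mathbb E(h_i^-)^4\le3$ gives the third. All three pass to $h$, because $\mathbb E|h-h^-|^2/n\le\mathbb ES^2\to0$. ∎

### A.3 Proof of Theorem 3.1

**Upper bound.** Let $\varphi(t)$ be $1+t/\gamma$ clipped to $[0,1]$. A correct prediction has $\varphi(yf(x))=1$, while
$$\mathbb E_{x,y}\varphi(yf(x))\le\tfrac12+\tfrac12\mathbb P_x(|f|\le\gamma).$$
Symmetrization and Lemmas 2.1 and 3.1 give
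$$\mathbb E\,\mathrm{acc}_2\le\frac12+C(\gamma+s^{1/4})+\frac2{\gamma M}\,\mathbb E\max_f\sum_\mu\epsilon_\mu f(x_\mu)+o(1).$$

The maximum splits over neurons. Fix the source network and a value of $a_i$. By Lemma 2.1,
$$\mathbb E\max_{\Delta_i}\sum_\mu\epsilon_\mu a_i\sigma(w_i\cdot x_\mu)\le\mathbb E\max_{\Delta_i}\ \Delta_i\cdot\sum_\mu\epsilon_\mu x_\mu\le|F_i|\sqrt{M/d}.$$
Allowing $a_i=0$ as well replaces the maximum by its positive part. This adds at most the absolute value of the sum at $\Delta_i=0$, whose expectation is at most $\sqrt M$. Hence
$$\frac1M\,\mathbb E\max_f\sum_\mu\epsilon_\mu f(x_\mu)\le s\sqrt{\frac{nd}M}+\sqrt{\frac nM}=\sqrt{s/\alpha}+o(1).$$

Take $\gamma=(s/\alpha)^{1/4}$. The limiting advantage over $1/2$ is then at most $C(s/\alpha)^{1/4}+Cs^{1/4}$. By (1) and the inequality $1-H(1/2-t)\ge2t^2$, it is also at most $\alpha^{-1/2}$. We may assume $\alpha\ge s$, and
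$$\min(s^{1/4},\alpha^{-1/2})\le(s^{1/4})^{2/3}(\alpha^{-1/2})^{1/3}=(s/\alpha)^{1/6}.$$
This proves the upper bound.

**Lower bound.** Prune all free output weights, so that $f=U$. Apply Lemma 3.2 with $g_\mu=y_\mu$. An error on example 1 implies $|U(x_1)-Ay_1|\ge A$, and $\mathbb EU_0(x_1)^2\le1$. By Markov's inequality and exchangeability, the expected error fraction is at most
$$C(A^{-1}+\sqrt s+\Lambda^{-2})+o(1).$$

We may first *thin* the network: for $u\in(0,1]$, leave each free weight free with probability $u^2$ and prune it otherwise. This replaces $(s,\alpha)$ by $(su^2,\alpha/u^2)$. With $\Lambda=u^{-1/2}$, the bound becomes
$$C\big(u^{-5/2}\sqrt{\alpha/s}+u\big)+o(1).$$
If $\alpha\le s$, take $u=(\alpha/s)^{1/7}$. Otherwise the claim is trivial. ∎

### A.4 Proof of Lemma 3.3

Put $\beta=s\kappa/2$ and
$$\varsigma^2=\frac{\nu^2}2\Big((q+s/2)\chi-\frac{\beta^2}4\Big)>0,\qquad \Psi(u)=\mathbb E\,\sigma(u+\varsigma Z),\quad Z\sim\mathcal N(0,1).$$

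The functions $u\mapsto\Psi(\beta u/2+b)$, for $b\in\mathbb R$, span a dense subspace of $C[-R,R]$. Indeed, suppose a finite signed measure annihilates them all. Differentiating twice in $b$ shows that its convolution with a Gaussian density vanishes. Its Fourier transform therefore vanishes, so the measure is zero. Density follows from the Hahn–Banach theorem.

Approximate $\sin(\pi u/\tau)$ to within $\frac12\sin(\pi\varepsilon)$, and multiply by a positive constant. This gives
$$P(u)=\frac1J\sum_{l=1}^J\gamma_l\,\Psi(\beta u/2+b_l),\qquad|\gamma_l|\le1,$$
such that $P\cdot\mathrm{sq}_\tau$ is bounded below by a positive constant on the set where $|u|\le R$ and $\operatorname{dist}(u,\tau\mathbb Z)\ge\varepsilon\tau$.

Extend $(\gamma_l,b_l)$ periodically to all indices $j\le r$. Steer output weight $j$, if it is free, toward $\gamma_j$. Steer second-layer weight $(j,i)$, if it is free, toward
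$$t_{ji}=\frac{\lambda_i}2+\frac{\sqrt{2\pi}\,b_j}{\beta\nu\sqrt n},$$
which lies in $[-1,1]$ for large $n$.

Condition on $(h,\lambda)$, and average over the weights, freezing pattern, and coins of these layers. The entries $v_{ji}$ are independent and bounded by one. They have mean $\beta t_{ji}$ and second moment $(q+s/2)\chi$.

By balance, $v_j\cdot h/\sqrt n$ has mean $\beta U/2+b_j+o(1)$ and variance $\varsigma^2+o(1)$, and it satisfies Lindeberg's condition, all in probability. The central limit theorem and uniform integrability give
$$\mathbb E\big[a_j\sigma(v_j\cdot h/\sqrt n)\mid h,\lambda\big]=\beta\gamma_j\Psi(\beta U/2+b_j)+o(1)$$
in probability on $\{|U|\le R\}$. The estimate is uniform in $j$, since there are only $J$ cases.

The $r$ summands of $f$ are conditionally independent. On $\{|U|\le R\}$, their conditional variances are bounded by a constant, except on an event of vanishing probability. Since $r\to\infty$, we get $f-\beta P(U)\to0$ in probability on $\{|U|\le R\}$. ∎

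### A.5 Proof of Theorem 3.2

Set $\tau=A$. For each example, draw $p_\mu$ uniformly from $(0,\tau)$ if $y_\mu=1$, and from $(\tau,2\tau)$ otherwise. Define $g_\mu\in[-1,1)$ by
$$U_0(x_\mu)+\tau g_\mu\equiv p_\mu\pmod{2\tau}.$$
Because the labels are uniform, the $p_\mu$ are i.i.d. uniform modulo $2\tau$, independently of the inputs, the network, and $\lambda$. Translation preserves this law. The $g_\mu$ are thus i.i.d. uniform and independent of those same variables, as Lemma 3.2 requires.

Mask the first layer by Lemma 3.2 and the other layers by Lemma 3.3. Each example is used once, to compute $g_\mu$ and update $G$, at cost $O(nd)$.

By Lemma 3.2, the expected distance from $U(x_1)$ to $p_1+2\tau\mathbb Z$ is at most $\tau e_0+o(1)$, where
$$e_0=C\big(\Lambda\sqrt\alpha+\sqrt s+\Lambda^{-2}\big).$$
Also, $p_1$ lies within $2\varepsilon\tau$ of $\tau\mathbb Z$ with probability at most $4\varepsilon$. Since $\mathbb E|U(x_1)|$ is bounded, we can fix $R$ with $\mathbb P(|U(x_1)|>R)\le\varepsilon$. By Lemma 3.3 and exchangeability, the expected error fraction is at most
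$$e_0/\varepsilon+5\varepsilon+o(1).$$

Thin the network as in Section A.3, with $u=\alpha^{1/5}$ and $\Lambda=u^{-1/2}$. Then $e_0\le C\alpha^{1/5}$. Take $\varepsilon=\alpha^{1/10}$. We may assume $\varepsilon<1/2$, since otherwise the claim is trivial. ∎

### A.6 Proof of Theorem 3.3

In this section constants may also depend on $q,s,\vartheta$. Put $\nu^2=(q+\vartheta s)\chi$. Call a masked first layer $W$ *regular* if:

1. $\|W\|\le C_0$.
2. $\big||w_i|^2-\nu^2\big|\le d^{-1/4}$ for all $i$.
3. For all $i\ne j$, the coordinates where $w_i$ agrees in sign with the unmasked source row $j$ carry between $1/3$ and $2/3$ of $|w_i|^2$.

If each free weight is kept independently with probability $\vartheta$, then $W$ is regular with probability tending to one. For conditions 2 and 3, this follows from Hoeffding's inequality and a union bound.

Let $W$ be regular, and let $W'$ be any masking of the same source. By condition 3 and Cauchy–Schwarz, the positive terms of $w_i\cdot w_j'$ sum to at most $\sqrt{2/3}\,|w_i||w'_j|$. The same bound holds for the absolute sum of the negative terms. Hence
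$$|w_i\cdot w_j'|\le\sqrt{2/3}\,|w_i||w'_j|\qquad(i\ne j).\tag{8}$$

**Lemma A.1 (Distant Masks Are Almost Uncorrelated).** *For $\delta,\zeta>0$ there is $\tau>0$ with the following property for all large $n$. If $W,W'$ are regular maskings of one source and $\|W-W'\|_F^2\ge\delta n$, then for all signs $\lambda$ the corresponding functions $U,U'$ satisfy*
$$\big|\mathbb E_x\,\mathrm{sq}_\tau(U)\,\mathrm{sq}_\tau(U')\big|\le\zeta .$$

*Proof.* Let $e_1,\dots,e_{2n}$ be the normalized rows of $W$ and $W'$. The matrix with these rows has bounded norm. For $a^2+a'^2=1$, write
$$Y=aU+a'U'=n^{-1/2}\sum_p\xi_p\,\sigma(e_p\cdot x),\qquad |\xi_p|\le1,\quad\sum_p\xi_p^2\le n .$$

*Variance.* We use a Hermite argument familiar from kernel eigenvalue bounds (e.g., Nguyen et al., 2021). Let $\hat\sigma_m$ be the $m$-th normalized Hermite coefficient of $\sigma$. For every $m\ge2$,
$$\operatorname{Var}Y\ge\hat\sigma_m^2\cdot\frac1n\sum_{p,p'}\xi_p\xi_{p'}(e_p\cdot e_{p'})^m .$$
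We have $\sum_{p'}(e_p\cdot e_{p'})^2\le C$. By (8), pairs belonging to different neurons contribute at most $C(2/3)^{(m-2)/2}$ in absolute value to the normalized sum.

For neuron $i$, let $c_i=\cos\angle(w_i,w_i')$. This lies in $[0,1]$, because both vectors mask the same row. The four terms belonging to neuron $i$ sum to at least
$$(1-c_i)\big(a^2|w_i|^2+a'^2|w_i'|^2\big)=\tfrac12|w_i-w_i'|^2+o(1),$$
uniformly in $i$. These terms therefore contribute at least $\delta/2-o(1)$ to the normalized sum.

Since $\sigma$ is not a polynomial, we can fix $m$ with $\hat\sigma_m\ne0$ and $C(2/3)^{(m-2)/2}\le\delta/8$. Then $\operatorname{Var}Y\ge v_0:=\hat\sigma_m^2\delta/4$ for large $n$. The Gaussian Poincaré inequality also gives $\operatorname{Var}Y\le C$.

*Gaussian limit.* Choose a smooth $\sigma_\varepsilon$ with $0\le\sigma_\varepsilon'\le1$, $\sigma'_\varepsilon=\sigma'$ outside $[-\varepsilon,\varepsilon]$, and $|\sigma_\varepsilon''|\le C/\varepsilon$. Define $Y_\varepsilon$ by using it in place of $\sigma$. The Poincaré inequality gives $\operatorname{Var}(Y-Y_\varepsilon)\le C\varepsilon$. Moreover,
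$$|\nabla Y_\varepsilon|\le C,\qquad \|\nabla^2Y_\varepsilon\|\le\frac{C}{\varepsilon\sqrt n}.$$
Take $\varepsilon=n^{-1/4}$. By Lemma 2.2, $Y-\mathbb EY$ is asymptotically Gaussian.

Set $\tau=\zeta\sqrt{v_0}/2$, and suppose that the conclusion fails along a sequence. Pass to a subsequence on which the covariance matrices of $(U,U')$ converge and their means converge modulo $2\tau$. By the Cramér–Wold theorem, after shifts by multiples of $2\tau$, the pair converges to a Gaussian vector with covariance at least $v_0I$.

This vector is the sum of $\mathcal N(0,v_0I)$ and an independent vector. The square wave is almost everywhere continuous, so the limiting correlation has absolute value at most $\sup_b|\mathbb E\,\mathrm{sq}_\tau(b+\sqrt{v_0}Z)|$.

A shift by $\tau$ negates $\mathrm{sq}_\tau$. The supremum is therefore at most the total variation distance between $\mathcal N(0,v_0)$ and $\mathcal N(\tau,v_0)$. That distance is at most $\tau/\sqrt{v_0}=\zeta/2$, a contradiction. ∎

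The next lemma combines a second moment bound with concentration, following Frieze (1990).

**Lemma A.2 (Almost Uncorrelated Classifiers Cover the Labels).** *Let $\phi_1,\dots,\phi_J:\mathbb R^d\to\{\pm1\}$ satisfy $|\mathbb E_x\phi_i\phi_j|\le\zeta$ for $i\ne j$. Let $P=\mathbb P(\mathrm{Bin}(M,1/2)\le DM)$, and suppose $JP\ge1$. Then their smallest error fraction $e^*$ satisfies*
$$\mathbb Ee^*\le D+\sqrt{\zeta/2+1/M}.$$

*Proof.* Let $Q$ count the classifiers with error fraction at most $D$, so that $\mathbb EQ=JP$. For $i\ne j$, each of the four values of $(y\phi_i(x),y\phi_j(x))$ has probability at most $(1+\zeta)/4$. Thus
$$\mathbb EQ^2\le JP+(1+\zeta)^M(JP)^2,$$
and $\mathbb P(e^*\le D)\ge(\mathbb EQ)^2/\mathbb EQ^2\ge\frac12e^{-\zeta M}$.

Changing one example changes $e^*$ by at most $1/M$. McDiarmid's inequality gives $\mathbb P(e^*\le\mathbb Ee^*-t)\le e^{-2Mt^2}$. Comparing the two bounds proves the claim. ∎

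**Achievability.** Fix $D\in(0,1/2)$ with $\alpha(1-H(D))<H(\vartheta)$. Choose $\eta\in(0,1/2)$ such that
$$\alpha(1-H(D))<H(\vartheta)-H(\eta).\tag{9}$$
Let $K_1$ be the number of free first-layer weights, so that $K_1/(snd)\to1$ in probability.

Choose $\omega_0>0$ with $\mathbb P(|\omega|<\omega_0)<\eta/4$. With high probability, fewer than $\eta K_1/2$ of these weights have magnitude below $\omega_0$. Masks at Hamming distance at least $\eta K_1$ then satisfy
$$\|W-W'\|_F^2\ge\delta n,\qquad\delta=\eta s\omega_0^2/4 .$$
Fix $\zeta>0$, and take $\tau$ from Lemma A.1.

Draw a first-layer mask by keeping each free weight with probability $\vartheta$, and draw a fresh input $x$. As in Step 4 of Section A.2, $h(x)$ is $\nu$-balanced. It is independent of $\lambda$, so Lindeberg's theorem shows that $U(x)$ converges in law to $\mathcal N(0,\nu^2/2)$.

Apply Lemma 3.3 with $R$ large and $\varepsilon$ small. The prediction then differs from $\mathrm{sq}_\tau(U(x))$ with total probability at most $\zeta^2+o(1)$. The mask of the upper layers does not depend on the mask of the first.

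Call a first-layer mask *good* if it satisfies three conditions:

- It is regular.
- It keeps a fraction $\vartheta\pm d^{-1/4}$ of the free weights.
- Its prediction differs from $\mathrm{sq}_\tau(U(x))$ with probability at most $\zeta$ over $x$.

By Markov's inequality, the random mask fails to be good with probability at most $\zeta+o(1)$. Apply Markov's inequality again. With probability at least $1-2\zeta-o(1)$ over the source, $\lambda$, and the upper-layer mask, the good masks have total probability at least $1/2$.

Each good mask has probability $2^{-(H(\vartheta)+o(1))K_1}$. A Hamming ball of radius $\eta K_1$ contains at most $2^{H(\eta)K_1}$ masks. Greedy selection therefore yields
$$J\ge2^{(H(\vartheta)-H(\eta)-o(1))K_1}$$
good masks at pairwise distance at least $\eta K_1$. They are chosen independently of the data. By Lemma A.1 and goodness, their predictions have pairwise correlations at most $5\zeta$ in absolute value.

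Since $P=2^{-M(1-H(D))+o(M)}$, inequality (9) gives $JP\ge1$ for large $n$. By Lemma A.2, the expected best error is at most
$$D+\sqrt{5\zeta/2}+2\zeta+o(1).$$
Let $\zeta\downarrow0$, and then let $D\downarrow D^*:=H^{-1}((1-H(\vartheta)/\alpha)_+)$. The limit superior of the expected best error is at most $D^*$.

**Converse.** The upper layers contain $nr+r=o(nd)$ weights. With high probability, there are therefore at most $2^{(H(\vartheta)+o(1))snd}$ tickets with the prescribed fraction. By (1), the best error is at least $D^*-o(1)$ with high probability. Together with the bound on its expectation, this proves convergence in probability.

For unrestricted tickets, use $\vartheta=1/2$ for achievability and $J=2^K$ in (1) for the converse. ∎
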